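# One Trajectory Beats Many: Self-regularization of Over-parameterized ARX Models up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** Ordinary least squares (OLS) recovers the minimal parameter of an over-parameterized ARX model, whether its $T$ samples come from one trajectory or from $T$ independent ones. We ask what the dependence within one trajectory costs as the number $\bar n$ of fitted parameters grows. For stable Gaussian systems, we show that the single-trajectory mean squared error is of order $\bar n/T$, without logarithms, as soon as $T\ge(1+\varepsilon)\bar n$. This includes a regime in which the smallest eigenvalue of the sample covariance tends to zero. When $\bar n/T\to0$, the two schemes agree to first order. At second order, for equal and growing input and output orders, the single trajectory is strictly better. We compute the gain and find that it lies along the set of models that are equivalent by pole-zero cancellation.

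## I. Introduction

When the orders of an AutoRegressive eXogenous (ARX) model are unknown, a simple remedy is to fit too many lags. Du, Liu, Weitze and Ozay [1] showed that OLS then selects the minimal model from an affine set of equivalent ones, and called this *self-regularization*. They analyzed two sampling schemes: one long trajectory, and many independent trajectories that each supply one sample. Their single-trajectory guarantee is the weaker one. Up to logarithms, it needs $T\gtrsim\bar n^2$ and bounds the squared error by $\bar n^2/T$.

Does a single trajectory really tolerate less over-parameterization? There is a reason to think so. With independent Gaussian samples, the sample covariance is well conditioned once $T\ge(1+\varepsilon)\bar n$. On one trajectory, the data matrix has Toeplitz blocks. Onatski and Kargin [2] proved that the smallest eigenvalue of the sample covariance of a Gaussian Toeplitz matrix tends to zero whenever the number of lags is a fixed fraction of $T$. The usual argument, which divides by that eigenvalue, therefore cannot give the optimal rate in this regime.

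**Contributions:** For stable Gaussian ARX models, we prove the following.

- The single-trajectory mean squared error is of order $\bar n/T$ for $T\ge(1+\varepsilon)\bar n$. OLS is consistent if and only if $\bar n=o(T)$.
- For $T\ge3\bar n$, the upper bound holds uniformly as the noise vanishes.
- With $m$ input lags and $m$ output lags, where $m\to\infty$ and $m/T\to0$, one trajectory has smaller mean squared error than $T$ independent ones. The difference is asymptotic to $\frac12(1+\|\boldsymbol\theta\|^2)(m/T)^2$.

Classical results for autoregressions of growing order assume $\bar n^3=o(T)$ [3] or $\bar n^{2+\delta}=O(T)$ [4]. Finite-sample ARX bounds are surveyed in [5]. Closest to this work are [6] and [7]. Djehiche, Mazhar and Rojas [6] obtain the rate $\bar n/T$ for FIR models when $T\gtrsim\bar n\log\bar n$; there the noise does not enter the regressors. Yüksel, Even and Flammarion [7] obtain the independent-sample rate, up to logarithms, for a norm-constrained autoregressive estimator. They leave open unconstrained OLS with a sample size linear in the number of lags.

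Both works allow sub-Gaussian noise, whereas our proofs use Gaussianity. For pure autoregressions, second-order corrections appear in the empirical finite-sample formulas of Broersen and Wensink [8]. We know of no earlier proof of the comparison above.

**Organization:** Section II fixes the setting and Section III gives an example. Section IV treats a single trajectory, and Section V compares the two schemes.

## II. Preliminaries

Vector norms are Euclidean, and the norm of a polynomial is that of its coefficient vector. Constants $c,C,T_0$ may depend on the system and on $\varepsilon$, but never on $T$ or the fitted orders.

We use two standard facts [9]. A polynomial $F$ of degree at most $r$ in a standard Gaussian vector satisfies

$$\mathbb E|F|^8\le C_r(\mathbb E|F|^2)^4,\qquad \mathbb E\|\nabla F\|^2\le r\,\mathbb E|F|^2. \tag{1}$$

### A. The ARX Model

Consider

$$y_t=\sum_{i=1}^{n_\alpha}\alpha_iy_{t-i}+\sum_{i=1}^{n_\beta}\beta_iu_{t-i}+\eta_{t-1},$$

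where all $u_t\sim\mathcal N(0,\sigma_u^2)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2)$ are independent, with $\sigma_u,\sigma_\eta>0$. Put $n=\max(n_\alpha,n_\beta)$, $q(z)=1-\sum_i\alpha_iz^i$ and $p(z)=\sum_i\beta_iz^i$. The variable $z$ acts on signals as the unit delay.

**Assumption 1:** The polynomial $q$ has no zero in $|z|\le1$, and the process is stationary.

Starting from rest is discussed in Section IV-A.

### B. Two Sampling Schemes

Choose $\bar n_\alpha\ge n_\alpha$ and $\bar n_\beta\ge n_\beta$. Let $\bar n=\bar n_\alpha+\bar n_\beta$ and $\gamma=\bar n/T$. The regressor is

$$\mathbf z_t=[y_{t-1},\dots,y_{t-\bar n_\alpha},u_{t-1},\dots,u_{t-\bar n_\beta}]^\top,$$

and $\boldsymbol\theta$ is the true parameter padded with zeros. Let $\mathbf Z$ have rows $\mathbf z_t^\top$ and $\mathbf E$ have entries $\eta_{t-1}$, for $1\le t\le T$. The single-trajectory OLS estimator satisfies

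$$\hat{\boldsymbol\theta}-\boldsymbol\theta=(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top\mathbf E.$$

The spectral density of $(y_t,u_t)$ is continuous and positive definite. Hence $\boldsymbol\Sigma=\mathbb E\,\mathbf z_t\mathbf z_t^\top$ obeys $c\mathbf I\preceq\boldsymbol\Sigma\preceq C\mathbf I$.

Let $\hat{\boldsymbol\theta}_{\rm iid}$ be OLS on $T$ independent copies of $(\mathbf z_t,y_t)$. This is the multiple-trajectory estimator of [1] in steady state. For $T>\bar n+1$, the mean of the inverse Wishart distribution gives

$$\mathbb E(\hat{\boldsymbol\theta}_{\rm iid}-\boldsymbol\theta)(\hat{\boldsymbol\theta}_{\rm iid}-\boldsymbol\theta)^\top=\frac{\sigma_\eta^2\,\boldsymbol\Sigma^{-1}}{T-\bar n-1}. \tag{2}$$

### C. Equivalent Models

Multiplying $q$ and $p$ by a common polynomial with constant term one preserves the transfer function. The resulting parameters form the set $\Theta=\boldsymbol\theta+\operatorname{span}\{\mathbf v_i\}$ of [1]. Here, for $1\le i\le\min(\bar n_\alpha-n_\alpha,\bar n_\beta-n_\beta)$, the vector $\mathbf v_i$ encodes the model equation delayed by $i$ steps:

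$$\mathbf v_i^\top\mathbf z_t=-\eta_{t-1-i},\qquad\|\mathbf v_i\|^2=1+\|\boldsymbol\theta\|^2.$$

## III. An Illustrative Example

Take the example of [1],

$$y_t=-0.3y_{t-1}+0.4y_{t-2}+u_{t-1}+\eta_{t-1},$$

with unit variances, so that $\|\mathbf v_i\|^2=2.25$. Fit $m$ lags of each signal. If $m\to\infty$ and $m/T\to0$, our results show that both schemes have mean squared error asymptotic to $3.25\,m/T$, and that

$$\mathbb E\|\hat{\boldsymbol\theta}_{\rm iid}-\boldsymbol\theta\|^2-\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\sim1.125\,(m/T)^2.$$

The intuition is as follows. Along $\Theta$, OLS regresses the noise on its own past. On one trajectory, the sample correlation between noise lags $i$ and $j$ is nearly the same statistic as that between the current noise and lag $|i-j|$. Thus $\mathbf Z^\top\mathbf Z$ and $\mathbf Z^\top\mathbf E$ fluctuate together, and their effects partly cancel. Independent samples have no such coupling.

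## IV. Single-trajectory Case

**Theorem 1 (OLS up to the Interpolation Threshold):** Suppose Assumption 1 holds and fix $\varepsilon>0$. If $T\ge\max(T_0,(1+\varepsilon)\bar n)$, then $\hat{\boldsymbol\theta}$ exists almost surely, and

$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le C\,\frac{\bar n}T,\qquad
\mathbb E\Big\|\hat{\boldsymbol\theta}-\boldsymbol\theta-\frac1T\boldsymbol\Sigma^{-1}\mathbf Z^\top\mathbf E\Big\|^2\le C\Big(\frac{\bar n}T\Big)^2. \tag{3}$$

Conversely, whenever $T\ge\bar n$, every least squares solution satisfies

$$\mathbb P\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\ge c\,\bar n/T\big)\ge c. \tag{4}$$

The threshold is sharp, since $\mathbf Z^\top\mathbf Z$ is singular for $T<\bar n$. Among orders with $\bar n\le T$, consistency holds exactly when $\gamma\to0$. Also, (3) gives

$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2=\big(1+O(\sqrt\gamma)\big)\,\sigma_\eta^2\operatorname{tr}(\boldsymbol\Sigma^{-1})/T,$$

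which matches (2) to first order throughout the range of consistency.

Theorem 1 rests on a general fact about lagged data. Let $\mathbf x_t\in\mathbb R^d$ be a centered stationary Gaussian process with absolutely summable autocovariances and an everywhere positive definite spectral density. Given $n_1,\dots,n_d\ge0$ with sum $\nu$, define $\mathbf X\in\mathbb R^{T\times\nu}$ by

$$(\mathbf X\mathbf a)_t=\sum_{i=1}^d\sum_{j=1}^{n_i}a_{ij}\,x^i_{t-j},\qquad1\le t\le T.$$

A *polynomial vector* is a vector whose entries are polynomials in $\mathbf x_{-T},\dots,\mathbf x_T$.

**Theorem 2 (Inverse Sample Covariance):** Let $S\subseteq\mathbb R^\nu$ be a deterministic subspace, and let $\mathbf R$ be the compression of $\mathbf X^\top\mathbf X/T$ to $S$. If $T\ge\max(T_0,(1+\varepsilon)\nu)$, then $\mathbf R$ is almost surely invertible. Every $S$-valued polynomial vector $\mathbf g$ of degree at most $r$ satisfies

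$$\mathbb E\|\mathbf R^{-1}\mathbf g\|^2\le C\,\mathbb E\|\mathbf g\|^2.$$

The constants depend only on $\varepsilon$, $r$ and the law of the process.

By [2], $\|\mathbf R^{-1}\|$ can diverge in probability under these hypotheses. Theorem 2 says that a vector of bounded degree cannot align with the poorly excited directions, even when it is built from the same data.

### A. Special Cases

**AR and FIR Cases:** Theorem 1 allows $\bar n_\beta=0$ or $\bar n_\alpha=0$, so it covers both.

**Small-noise Case:** When both orders are too large, the bound in [1, Theorem 1] diverges as $\sigma_\eta\to0$. The actual error does not. Write $\hat q,\hat p$ for the estimated polynomials.

**Corollary 1:** There are $C,T_0$ depending only on $q$ such that, for $T\ge\max(T_0,3\bar n)$,

$$\mathbb E\|\hat q-q\|^2\le C\,\frac{\bar n}T,\qquad
\mathbb E\|q\hat p-\hat qp\|^2\le C\,\frac{\sigma_\eta^2}{\sigma_u^2}\,\frac{\bar n}T.$$

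Consequently, $\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2\le C\big(1+\max_{|z|=1}|p(z)|^2+\sigma_\eta^2/\sigma_u^2\big)\bar n/T$.

*Proof:* Let $x^1_t=q^{-1}\eta_{t-1}/\sigma_\eta$ and $x^2_t=q^{-1}u_t/\sigma_u$. The law of this process depends only on $q$. For polynomials $a,b$ with the fitted lags,

$$ay+bu=\sigma_\eta\,a\,x^1+\sigma_u(ap+bq)\,x^2.$$

Take $n_1=\bar n_\alpha$ and $n_2=\bar n$, so that $\nu\le2\bar n$. Let $S$ be the range of the injective map $(a,b)\mapsto(\sigma_\eta a,\sigma_u(ap+bq))$.

By the normal equations, the image of $(q-\hat q,\hat p-p)$ is $\mathbf R^{-1}\mathbf g$, where $\mathbf g$ is the projection of $\mathbf X^\top\mathbf E/T$ onto $S$. This vector has degree two. Orthogonality of martingale differences gives $\mathbb E\|\mathbf g\|^2\le C\sigma_\eta^2\bar n/T$, and Theorem 2 applies.

The last claim follows from $q(\hat p-p)=(q\hat p-\hat qp)+(\hat q-q)p$, since $|q|$ is bounded below on the unit circle. ∎

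**Starting from Rest:** The upper bounds persist if the system starts from rest at any time $t_0\le-\bar n-n$. The data are functions of the process $(x^1,x^2)$ above on $[1-\bar n-n,T]$. Its covariance there is dominated by the stationary one and has determinant at least one. The stationary determinant is bounded, because every conditional variance after the first $n_\alpha$ steps equals one. Hence the density is at most a constant times the stationary density.

### B. Proof of Theorem 1

We need a companion to Theorem 2.

**Lemma 1:** Let $\mathbf A=(\mathbf X^\top\mathbf X-\mathbb E\,\mathbf X^\top\mathbf X)/T$ and $\nu\le T$. Every polynomial vector $\mathbf h$ of degree at most $r$ satisfies

$$\mathbb E\|\mathbf A\mathbf h\|^2\le C_r\,(\nu/T)\,\mathbb E\|\mathbf h\|^2.$$

*Proof:* Index the scalar data by $s$, and let $D_s=\sum_{s'}\operatorname{Cov}(x_s,x_{s'})\,\partial/\partial x_{s'}$. The covariance matrix has bounded norm, so (1) gives $\sum_s\mathbb E(D_sF)^2\le C\deg(F)\,\mathbb EF^2$.

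Let $s(t,a)$ index the entry $X_{ta}$, and put $\mathbf f=\mathbf A\mathbf h$. Two Gaussian integrations by parts give

$$T\,\mathbb E\|\mathbf f\|^2=\sum_{t,a,b}\mathbb E\,D_{s(t,a)}D_{s(t,b)}(f_ah_b).$$

Expand by the product rule and apply Cauchy–Schwarz to each of the four sums. Write $P=(\mathbb E\|\mathbf f\|^2\,\mathbb E\|\mathbf h\|^2)^{1/2}$.

For fixed $a$, the map $(t,b)\mapsto(s(t,a),s(t,b))$ is injective. So the sum with both derivatives on $f_a$ is at most $C_r\sqrt{T\nu}\,P$, and likewise for $h_b$. Each $s$ occurs at most $\nu$ times in $\mathbf X$, so the two mixed sums are at most $C_r\nu P$. The claim follows. ∎

Now take $\mathbf x_t=(y_t,u_t)$, $\mathbf X=\mathbf Z$ and $\mathbf g=\mathbf Z^\top\mathbf E/T$. Then $\mathbf R=\boldsymbol\Sigma+\mathbf A$, the vector $\mathbf g$ has degree two, and $\mathbb E\|\mathbf g\|^2=\sigma_\eta^2\operatorname{tr}(\boldsymbol\Sigma)/T\asymp\gamma$. Since

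$$\hat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf R^{-1}\mathbf g=\boldsymbol\Sigma^{-1}\mathbf g-\mathbf R^{-1}\mathbf A\boldsymbol\Sigma^{-1}\mathbf g,$$

Theorem 2 and Lemma 1 yield (3).

For (4), the normal equations give $\|\mathbf g\|^2\le\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\,\|\mathbf R\mathbf g\|$. By (1) and the Paley–Zygmund inequality, $\|\mathbf g\|^2\ge c\gamma$ with probability at least some $2c'>0$. By Lemma 1 and Markov's inequality, $\|\mathbf R\mathbf g\|^2\le C\gamma$ except with probability $c'$. Intersecting these events proves (4). ∎

### C. Proof of Theorem 2

We show that poor excitation is confined to rare frequency bands, each detectable from its own data. Resampling such a band then shows that $\mathbf R^{-1}\mathbf g$ has little energy there.

**Independent frequencies.** Fix an odd integer $Q\ge6(5d+3)(1+\varepsilon)/\varepsilon$ and a multiple $N$ of $Q$ in $[5T,6T]$. We use a circulant embedding (cf. [10]). Truncate the autocovariance to lags of absolute value at most $2T$. For $T\ge T_0$, its Fourier series lies between $c\mathbf I$ and $C\mathbf I$. It therefore defines a stationary Gaussian process on $\mathbb Z_N$ with the original law on $[-T,T]$. We work with this process.

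From here to the end of the section, hats denote the unitary discrete Fourier transform on $\mathbb Z_N$, with sequences extended by zero. We have $\hat{\mathbf x}_{-k}=\overline{\hat{\mathbf x}_k}$, and different pairs $\{k,-k\}$ are independent. All variances are bounded. Each $\operatorname{Re}\hat x_k^i$ has conditional variance at least $c$ given the other real coordinates.

Put $\tilde{\mathbf X}=\mathbf X/\sqrt N$, $\boldsymbol\xi_k=(1,\hat{\mathbf x}_k)$ and $n_0=N-T$. Let $\mathcal P$ consist of the functions $F=(F^0,\dots,F^d)$ on $\mathbb Z_N$ such that $F^0$ is the transform of a sequence supported on $[T+1,N]$, and $F^i$, $i\ge1$, of one supported on $[1,n_i]$.

The sequence $\tilde{\mathbf X}\mathbf a$ differs from the normalized cyclic convolution only on $[T+1,N]$. Hence

$$(\widehat{\tilde{\mathbf X}\mathbf a})_k=\boldsymbol\xi_k\cdot F_k\quad\text{for some }F=(F^0,\hat{\mathbf a})\in\mathcal P, \tag{5}$$

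where the dot product is bilinear. The component $F^0$ plays the role of the transient term in frequency-domain identification [11].

For $i\ge1$, choose an even integer $r_i\in[Qn_i/N+3,\,Qn_i/N+5)$, and let $r_0=Q-\sum_{i\ge1}r_i$. The choice of $Q$ ensures

$$r_i\ge Qn_i/N+3,\qquad0\le i\le d. \tag{6}$$

Partition $\mathbb Z_Q$ into sets $\mathcal R_i=-\mathcal R_i$ of sizes $r_i$. A frequency has *class* $i$ if its residue lies in $\mathcal R_i$.

**Lemma 2 (One Band):** Let $M=QJ\le N$, let $I$ consist of $M$ consecutive integers, and put $\omega_k=e^{2\pi\mathrm ik/M}$. Fix intervals $\Lambda_i$ of $(r_i-1)J$ integers. Let $\mathcal Q$ consist of the functions $G:I\to\mathbb C^{d+1}$ with $G^i\in\operatorname{span}\{\omega^{-s}:s\in\Lambda_i\}$. If $J$ exceeds a constant and $\tau\ge J/4$, then

$$\mathbb P\big(\exists\,G\in\mathcal Q:\ \|G\|=1,\ \|\boldsymbol\xi\cdot G\|\le e^{-\tau}\big)\le e^{-200\tau}.$$

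*Proof:* Fix $\delta\in(0,1/Q)$ with $\delta Q\log(e/\delta)\le1/16$, and suppose such a $G$ exists.

*Step 1: The set $\Omega=\{k:\|G_k\|\ge e^{-\tau/2}\}$ has at least $\delta M$ elements.* This is a discrete Turán–Remez argument. Suppose otherwise, and choose $i,k_0$ with $|G^i_{k_0}|\ge((d+1)M)^{-1/2}$. The polynomial

$$\varphi(z)=\prod_{k\in\Omega\setminus\{k_0\}}\frac{z-\omega_k}{\omega_{k_0}-\omega_k}$$

has degree $h<\delta M<J$. The $l$-th nearest other root of unity is at distance at least $2l/M$ from $\omega_{k_0}$. Thus, on the unit circle,

$$|\varphi|\le M^h/h!\le(e/\delta)^{\delta M}\le e^{\tau/4}.$$

The spectrum of $G^i$ misses $J$ consecutive residues, so $\sum_kG_k^i\omega_k^s\varphi(\omega_k)=0$ for some $s$. This gives $((d+1)M)^{-1/2}\le Me^{-\tau/4}$, which is false for large $J$.

*Step 2: One small singular value produces many.* Extend each $\Lambda_i$ by $J$ integers to the right. The resulting space $\mathcal Q^+$ has dimension $M$. Let $\mathbf H$ be the square matrix of the map $G'\mapsto\boldsymbol\xi\cdot G'$ on $\mathcal Q^+$, in the orthonormal basis of exponentials.

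Compress multiplication by $1_\Omega$ to $\operatorname{span}\{\omega^{-s}:0\le s<J\}$. The compression has eigenvalues in $[0,1]$ and trace $J|\Omega|/M\ge\delta J$. So at least $\delta J/2$ eigenvalues are at least $\delta/2$. For $\psi$ in the span of their eigenvectors, we have $\psi G\in\mathcal Q^+$ and

$$\|\psi G\|\ge\sqrt{\delta/2}\,e^{-\tau/2}\|\psi\|,\qquad\|\boldsymbol\xi\cdot\psi G\|\le e^{-\tau}\|\psi\|.$$

Hence $\mathbf H$ has at least $\delta J/2$ singular values below $e^{-\tau/3}$.

Also $\|\mathbf H\|\le\max_I\|\boldsymbol\xi_k\|\le e^{\delta\tau/(12Q)}$, except with probability $CM\exp(-ce^{\delta\tau/(6Q)})$. Outside this exceptional event,

$$|\det\mathbf H|\le e^{-\delta J\tau/12}. \tag{7}$$

*Step 3: The determinant is rarely this small.* For each pair $\{k,-k\}$ that meets $I$ and has class $i\ge1$, leave $\operatorname{Re}\hat x^i_k$ free. Condition on all other coordinates. The free variables are independent, and each occurs in one or two rows. Consider the monomial of $\det\mathbf H$ in which each variable has this maximal degree.

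Its coefficient is the determinant obtained by replacing each row $k$ of class $i\ge1$ with the functional $G'\mapsto G'^{\,i}_k$. That matrix is block triangular. For $0\le i\le d$, its $i$-th diagonal block samples component $i$ at the frequencies of class $i$.

Write the row index as $Qj+\rho$ and the column offset as $s_0+Js_1$, with $0\le j,s_0<J$. The block then factors as a unitary matrix times $\mathbf I_J\otimes\mathbf V_i$, where

$$\mathbf V_i=Q^{-1/2}\big(e^{-2\pi\mathrm i\rho s_1/Q}\big)_{\rho\in\mathcal R_i,\ 0\le s_1<r_i}.$$

There are finitely many such Vandermonde matrices, all invertible. The coefficient therefore has modulus at least $c^M$.

If a real variable has bounded density, every monic polynomial $P$ of degree at most two in it satisfies $\mathbb E|P|^{-1/4}\le C$. Integrate the free variables one at a time, extracting the leading coefficient each time. This gives $\mathbb E|\det\mathbf H|^{-1/4}\le C^M$.

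Thus (7) has probability at most $C^{QJ}e^{-\delta J\tau/48}$. For large $J$, this and the exceptional probability sum to at most $e^{-200\tau}$. ∎

**Local excitation.** Write $|l|$ for cyclic distance to zero, $\langle l\rangle=1+|l|$, and $I_{k,L}=\{l\in\mathbb Z_N:|l-k|\le QL\}$. Note that $\langle j+l\rangle\le\langle j\rangle\langle l\rangle$.

**Lemma 3 (Weights):** For every sufficiently large constant $L_0$, there are random integers $\ell_k\ge L_0$ with the following properties.

1. For $L>L_0$, the event $\{\ell_k\ge L\}$ is determined by $(\hat{\mathbf x}_l)_{l\in I_{k,L}}$ and has probability at most $e^{-30L}$.
2. The weights $w_j=\max_ke^{2\ell_k}\langle j-k\rangle^{-1/2}$ satisfy $\mathbb Ew_j^4\le C(L_0)$ and

$$\sum_j\|\hat{\mathbf a}_j\|^2/w_j\le\|\tilde{\mathbf X}\mathbf a\|^2\qquad\text{for all }\mathbf a\in\mathbb R^\nu. \tag{8}$$

*Proof:* Call $F\in\mathcal P$ *tempered at $k$* if $\|F_l\|\le\langle l-k\rangle\|F_k\|$ for all $l$. Let $\ell_k$ be the least $L\ge L_0$ such that

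$$\|F_k\|^2\le e^L\sum_{l\in I_{k,L}}|\boldsymbol\xi_l\cdot F_l|^2\quad\text{for all }F\text{ tempered at }k. \tag{9}$$

This property is monotone in $L$ and depends only on the stated band. For part 1, it suffices to show that it fails with probability at most $e^{-40L}$. If $QL\ge N$, this follows from (6) and Lemma 2 with $J=N/Q$ and $\tau=L/2$.

Otherwise, put $M=QL$ and let $F$ violate (9), with $\|F_k\|=1$. Extend $F$ periodically to $\mathbb Z$. On $I=\{l:-M/2\le l-k<M/2\}$, define

$$G_l=\sum_{h\in\mathbb Z}\chi(l+hM-k)F_{l+hM},\qquad\chi(l)=\Big(\frac{\sin(\pi l/M)}{\pi l/M}\Big)^L.$$

The spectrum of $\chi$ lies in $[-1/(2Q),1/(2Q)]$, in cycles per sample. By Poisson summation, the spectrum of $G^i$ lies in a deterministic interval of at most $Mn_i/N+L+1\le(r_i-1)L$ residues modulo $M$.

By temperedness, the terms with $h\ne0$ have total norm at most $CM^2(2/\pi)^L\le e^{-0.4L}$. Thus $\|G\|\ge1/2$. If $\max_I\|\boldsymbol\xi_l\|\le e^{0.1L}$, then also

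$$\|\boldsymbol\xi\cdot G\|\le e^{-L/2}+e^{-0.3L}\le e^{-L/4}\|G\|.$$

Lemma 2 with $J=L$ and $\tau=L/4$, together with a Gaussian tail bound, proves part 1. The moment bound follows from $w_j^4\le\sum_ke^{8\ell_k}\langle j-k\rangle^{-2}$.

Finally, given $F\in\mathcal P$ and $j$, choose $k$ to maximize $\|F_k\|/\langle j-k\rangle$. Then $F$ is tempered at $k$, and $\|F_j\|\le\|F_k\|/\langle j-k\rangle$. For large $L_0$ we have $5(1+Q\ell_k)^{3/2}\le e^{\ell_k}$, so (9) gives

$$\|F_j\|^2\le\frac{w_j}5\sum_l\langle j-l\rangle^{-3/2}|\boldsymbol\xi_l\cdot F_l|^2.$$

Divide by $w_j$, sum using $\sum_j\langle j\rangle^{-3/2}<5$, and apply (5). ∎

**Isolating the bad bands.** By (8), the compression $\tilde{\mathbf R}=(T/N)\mathbf R$ of $\tilde{\mathbf X}^\top\tilde{\mathbf X}$ is invertible. Let $\boldsymbol\Delta=\tilde{\mathbf R}^{-1}\mathbf g$ and $\mathbf h=\tilde{\mathbf X}\boldsymbol\Delta$, and put

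$$\mathcal E=\mathbb E\|\boldsymbol\Delta\|^2,\qquad\mathcal H=\mathbb E\|\mathbf h\|^2,\qquad\mathcal G=\mathbb E\|\mathbf g\|^2.$$

Since $\|\boldsymbol\Delta\|\le(\max_jw_j)\|\mathbf g\|$, the quantity $\mathcal E$ is finite. Moreover,

$$\mathcal H=\mathbb E\,\boldsymbol\Delta^\top\mathbf g\le\sqrt{\mathcal E\mathcal G}. \tag{10}$$

Define

$$\mathcal B_{k,L}=\{l:\langle l-k\rangle\le e^{4L}\},\qquad
\mathcal A_{k,L}=\{\ell_k\ge L,\ w_l\le e^{4L}\text{ for all }l\in\mathcal B_{k,L}\}.$$

Given $j$, let $k$ attain the maximum defining $w_j$, and put $L=\ell_k$. If $L=L_0$, then $w_j\le e^{2L_0}$. Otherwise, $w_j\ge1$ implies $j\in\mathcal B_{k,L}$. Maximality of $k$ gives $e^{2\ell_{k'}}\le e^{2L}\langle k-k'\rangle^{1/2}$ for every $k'$. Hence $w_l\le e^{2L}\langle l-k\rangle^{1/2}$ for every $l$, and $\mathcal A_{k,L}$ occurs.

Writing $\|\cdot\|_{\mathcal B}$ for the norm restricted to $\mathcal B$, we obtain from (8)

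$$\|\boldsymbol\Delta\|^2\le e^{2L_0}\|\mathbf h\|^2+\sum_{L>L_0}\sum_k1_{\mathcal A_{k,L}}\|\hat{\boldsymbol\Delta}\|^2_{\mathcal B_{k,L}}. \tag{11}$$

**Resampling.** Fix $k,L$ and drop these subscripts. For large $L_0$, we have $I\subseteq\mathcal B$. Resample the frequencies in $I\cup(-I)$ independently, and mark the resulting quantities with primes. Put

$$\mathbf d=\boldsymbol\Delta-\boldsymbol\Delta',\qquad
\mu=\max_{l\in I}\|\hat{\mathbf x}_l-\hat{\mathbf x}'_l\|,\qquad
\Gamma^2=\sum_lw_l\|\hat{\mathbf g}_l-\hat{\mathbf g}'_l\|^2.$$

Subtract the equations for $\boldsymbol\Delta$ and $\boldsymbol\Delta'$, and test against $\mathbf d\in S$:

$$\|\tilde{\mathbf X}\mathbf d\|^2=\mathbf d^\top(\mathbf g-\mathbf g')-(\tilde{\mathbf X}\mathbf d)^\top(\tilde{\mathbf X}-\tilde{\mathbf X}')\boldsymbol\Delta'-\mathbf h'^\top(\tilde{\mathbf X}-\tilde{\mathbf X}')\mathbf d.$$

The first term is at most $\Gamma\|\tilde{\mathbf X}\mathbf d\|$ by (8). By Parseval's identity and conjugate symmetry, the other two are bounded by

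$$\sqrt2\,\mu\,\|\tilde{\mathbf X}\mathbf d\|\,\|\hat{\boldsymbol\Delta}'\|_{\mathcal B}
\qquad\text{and}\qquad
2\mu\,\|\hat{\mathbf d}\|_{\mathcal B}\,\|\hat{\mathbf h}'\|_{\mathcal B}.$$

On $\mathcal A$, (8) also gives $\|\hat{\mathbf d}\|_{\mathcal B}\le e^{2L}\|\tilde{\mathbf X}\mathbf d\|$. Consequently, on $\mathcal A$,

$$\|\hat{\boldsymbol\Delta}\|_{\mathcal B}^2\le Ce^{8L}\Big[\Gamma^2+(1+\mu^2)\big(\|\hat{\boldsymbol\Delta}'\|_{\mathcal B}^2+\|\hat{\mathbf h}'\|_{\mathcal B}^2\big)\Big]. \tag{12}$$

The event $\max_I\|\hat{\mathbf x}'_l\|\le L$ is independent of $\mathbf x$ and has probability at least $1/2$. Restricting to it therefore costs at most a factor of two in $\mathbb E\,1_{\mathcal A}\|\hat{\boldsymbol\Delta}\|_{\mathcal B}^2$. On this event, $\mu\le L+\max_I\|\hat{\mathbf x}_l\|$.

After applying (12) and this bound on $\mu$, replace the indicators by $1_{\{\ell_k\ge L\}}$. Both this indicator and $\max_I\|\hat{\mathbf x}_l\|$ depend only on the discarded values. They are thus independent of $\mathbf x'$, which has the law of $\mathbf x$. For the term $\Gamma^2$, use Hölder's inequality with exponents $2,4,4$, then Lemma 3 and (1). We obtain

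$$\mathbb E\,1_{\mathcal A}\|\hat{\boldsymbol\Delta}\|_{\mathcal B}^2\le e^{-7L}\Big[C(L_0)\,\mathbb E\|\mathbf g-\mathbf g'\|^2+C_1L^2\,\mathbb E\big(\|\hat{\boldsymbol\Delta}\|_{\mathcal B}^2+\|\hat{\mathbf h}\|_{\mathcal B}^2\big)\Big], \tag{13}$$

where $C_1$ does not depend on $L_0$.

**Summing.** Use the orthogonal Hoeffding decomposition $\mathbf g=\sum_U\mathbf g_U$ over sets $U$ of frequency pairs, as in [12]. Only sets with $|U|\le r$ occur. The quantity $\mathbb E\|\mathbf g-\mathbf g'\|^2$ is twice the sum of $\mathbb E\|\mathbf g_U\|^2$ over those $U$ that contain a resampled pair. Its sum over $k$ is therefore at most $CL\mathcal G$.

Each frequency lies in at most $2e^{4L}$ of the sets $\mathcal B_{k,L}$. Inserting (13) into (11) gives

$$\mathcal E\le e^{2L_0}\mathcal H+C(L_0)\mathcal G+2C_1(\mathcal E+\mathcal H)\sum_{L>L_0}L^2e^{-3L}.$$

Choose $L_0$ so that the coefficient of $\mathcal E+\mathcal H$ is at most $1/2$. By (10), $\mathcal E\le C(\sqrt{\mathcal E\mathcal G}+\mathcal G)$, and hence $\mathcal E\le C\mathcal G$. Since $\mathbf R^{-1}\mathbf g=(T/N)\boldsymbol\Delta$, Theorem 2 follows. ∎

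## V. Comparison with Multiple Trajectories

Let $\bar n_\alpha=\bar n_\beta=m$. For a symmetric matrix $\mathbf K$, define the risk of an estimator $\tilde{\boldsymbol\theta}$ by

$$\mathcal L_{\mathbf K}(\tilde{\boldsymbol\theta})=\mathbb E(\tilde{\boldsymbol\theta}-\boldsymbol\theta)^\top\mathbf K(\tilde{\boldsymbol\theta}-\boldsymbol\theta).$$

Call $\mathbf K$ *banded* if its entries are bounded by a fixed constant and vanish when the corresponding lags differ by more than a fixed constant.

**Theorem 3 (One Trajectory versus Many):** Suppose Assumption 1 holds and $T\ge\max(T_0,3m)$. If $\mathbf K$ is banded or $\mathbf K=\boldsymbol\Sigma$, then

$$\mathcal L_{\mathbf K}(\hat{\boldsymbol\theta})=\mathcal L_{\mathbf K}(\hat{\boldsymbol\theta}_{\rm iid})-\frac1{T^2}\sum_{i=1}^{m-n}i\,\mathbf v_i^\top\mathbf K\mathbf v_i+O\Big(\frac m{T^2}+\Big(\frac mT\Big)^{5/2}\Big). \tag{14}$$

If $m\to\infty$ and $m/T\to0$, however slowly, the remainder is $o(m^2/T^2)$. Three choices of $\mathbf K$ are then instructive.

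- **Parameter error.** With $\mathbf K=\mathbf I$, the gain is asymptotic to $\frac12(1+\|\boldsymbol\theta\|^2)(m/T)^2$.
- **Prediction error.** With $\mathbf K=\boldsymbol\Sigma$, the excess risk on a fresh sample is $\sigma_\eta^2(\gamma+\frac78\gamma^2+o(\gamma^2))$. Independent samples give $\sigma_\eta^2(\gamma+\gamma^2+o(\gamma^2))$. The constant $7/8$ is the same for every stable system.
- **Transfer-function mismatch.** The loss $\|q\hat p-\hat qp\|^2$ has a banded $\mathbf K$ with $\mathbf K\mathbf v_i=0$, so there is no gain at this order.

Thus dependence improves the selection of a model within $\Theta$, which is the task that self-regularization performs.

*Proof:* **Whitening.** Let $k=m-n$ and $e_t=\eta_{t-1}/\sigma_\eta$. Define $\boldsymbol\zeta_t=\mathbf B\mathbf z_t$ with three kinds of coordinates:

- *noise* coordinates $e_{t-i}=-\mathbf v_i^\top\mathbf z_t/\sigma_\eta$, for $1\le i\le k$;
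- *input* coordinates $u_{t-i}/\sigma_u$, for $1\le i\le k$;
- $2n$ *deep* coordinates, obtained by whitening $(y_{t-i},u_{t-i})_{k<i\le m}$.

Then $\operatorname{Cov}(\boldsymbol\zeta_t)=\mathbf I$, so $\boldsymbol\Sigma^{-1}=\mathbf B^\top\mathbf B$. Call the first two kinds *white* and give them lag $l_a=i$. Give deep coordinates lag $k+1$. An extra index $0$, excluded from sums, denotes the noise coordinate $e_t$, of lag zero.

Put $A_{ab}=T^{-1}\sum_t\zeta_{a,t}\zeta_{b,t}-\delta_{ab}$ and $g_a=A_{0a}$. The risk equals $\mathbb E\,\boldsymbol\Delta^\top\mathbf W\boldsymbol\Delta$, where

$$\boldsymbol\Delta=(\mathbf I+\mathbf A)^{-1}\mathbf g,\qquad\mathbf W=\sigma_\eta^2\,\mathbf B\mathbf K\mathbf B^\top.$$

Under either hypothesis, $\mathbf W$ is banded. It has bounded norm and $O(m)$ nonzero entries, of which $O(1)$ involve a deep index. For the noise coordinate of lag $i$, $W_{aa}=\mathbf v_i^\top\mathbf K\mathbf v_i$.

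**Expansion.** We have the exact identity

$$\boldsymbol\Delta=\mathbf g-\mathbf A\mathbf g+\mathbf A^2\mathbf g-(\mathbf I+\mathbf A)^{-1}\mathbf A^3\mathbf g.$$

Both $\mathbf B$ and $\mathbf B^{-1}$ have bounded norm. By Lemma 1 and Theorem 2, the four terms have $L^2$ norms $O(\gamma^{1/2})$, $O(\gamma)$, $O(\gamma^{3/2})$ and $O(\gamma^2)$. Therefore

$$\mathcal L_{\mathbf K}(\hat{\boldsymbol\theta})=\frac{\operatorname{tr}\mathbf W}T+\frac1{T^2}\sum_{a,b}W_{ab}\big(-2U_{ab}+V_{ab}+2V'_{ab}\big)+O(\gamma^{5/2}), \tag{15}$$

where

$$\begin{aligned}
U_{ab}&=T^2\sum_c\mathbb E\,g_aA_{bc}g_c,\\
V_{ab}&=T^2\sum_{c,f}\mathbb E\,A_{ac}g_cA_{bf}g_f,\\
V'_{ab}&=T^2\sum_{c,f}\mathbb E\,g_aA_{bc}A_{cf}g_f.
\end{aligned}$$

Each $A_{ab}$ is a centered Gaussian quadratic form whose matrix has norm $O(1/T)$ and rank at most $2T$. A joint cumulant of $j$ such forms is a sum of traces of products of these matrices, so it is $O(T^{1-j})$.

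Write $[ab|cf]=T\operatorname{Cov}(A_{ab},A_{cf})$, and note that $[0a|0b]=\delta_{ab}$. Up to fourth cumulants of total size $O(m^2/T)$,

$$\begin{aligned}
V_{ab}&=\sum_c[ac|bc]+\sum_{c,f}[ac|0c][bf|0f]+\sum_{c,f}[ac|0f][bf|0c],\\
V'_{ab}&=\sum_c[ac|bc]+\sum_{c,f}[bc|0a][cf|0f]+\sum_{c,f}[cf|0a][bc|0f].
\end{aligned} \tag{16}$$

**Removing deep indices.** Covariances decay exponentially. Wick's formula therefore gives, for some $\rho<1$,

$$\big|[ab|0c]\big|\le C\rho^{\,\left||l_a-l_b|-l_c\right|}. \tag{17}$$

The sum of this bound over any one index is $O(1)$.

We also have $\sum_c|[ac|0c]|=O(1)$. For deep $a$, this follows from (17), since $l_a\ge l_c$. For white $a$, only deep $c$ and those with $2l_c=l_a$ contribute. Hence both middle sums in (16) are $O(1)$.

The same bounds show that $U_{ab},V_{ab},V'_{ab}$ are always $O(m)$. So pairs with deep $a$ or $b$ contribute $O(m/T^2)$ to (15). For white $a,b$, terms with a deep summation index contribute $O(1)$ to $U_{ab}$ and to (16). It remains to treat white indices.

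**Counting.** A Wick pairing of white coordinates contributes only when paired variables have the same kind and the same time. Each admissible pairing then has normalized weight $1+O(\gamma)$. We ignore $O(1)$ exceptional values of the summation indices, so each count below has error $O(1+m^2/T)$. Let $\kappa_a=1$ for noise coordinates and $\kappa_a=0$ for input coordinates.

1. In $U_{ab}$, each of the eight pairings imposes a relation $\pm l_a\pm(l_b-l_c)\pm l_c=0$. Four of these determine $l_c$, and two require the impossible $l_a+l_b=0$. Of the remaining two, one requires $a=b$ and allows every $c$. The other requires $a=b$, with $a$ and $c$ both noise coordinates. The count is $\delta_{ab}(2k+\kappa_ak)$.

2. In $\sum_c[ac|bc]$, the direct pairing requires $a=b$, and the crossed pairing determines $l_c$. The count is $2k\,\delta_{ab}$.

3. The last sum in $V_{ab}$ requires $l_f=|l_a-l_c|$ and $l_c=|l_b-l_f|$. The nonexceptional solutions satisfy $l_c+l_f=l_a=l_b$, and the pairings force all indices to be noise coordinates. The count is $\delta_{ab}\kappa_al_a$.

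4. The last sum in $V'_{ab}$ requires $l_a=|l_c-l_f|$ and $l_f=|l_b-l_c|$. The nonexceptional solutions satisfy $l_c-l_f=l_a=l_b$, again with noise coordinates only. The count is $\delta_{ab}\kappa_a(k-l_a)$.

Combining these counts gives

$$-2U_{ab}+V_{ab}+2V'_{ab}=\delta_{ab}(2k-\kappa_al_a)+O(1+m^2/T).$$

Substitution into (15) yields

$$\mathcal L_{\mathbf K}(\hat{\boldsymbol\theta})=\Big(\frac1T+\frac{2m}{T^2}\Big)\operatorname{tr}\mathbf W-\frac1{T^2}\sum_{i=1}^ki\,\mathbf v_i^\top\mathbf K\mathbf v_i+O\Big(\frac m{T^2}+\gamma^{5/2}\Big).$$

By (2), $\mathcal L_{\mathbf K}(\hat{\boldsymbol\theta}_{\rm iid})=\operatorname{tr}\mathbf W/(T-2m-1)$. This equals the first term up to $O(m/T^2+\gamma^3)$, which proves (14). ∎

## VI. Conclusions and Future Work

For stable Gaussian ARX models, one trajectory supports as much over-parameterization as independent sampling. For $T\ge(1+\varepsilon)\bar n$, dependence costs at most a constant factor. When $\bar n=o(T)$, it costs nothing to first order. For equal, growing orders, it reduces the second-order error along the equivalent models.

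Three questions remain open. (i) Our upper bounds are in mean square, with constants that are not explicit; exponential tails and the dependence on $\varepsilon$ and the stability margin need further work. (ii) The proofs do not cover non-Gaussian noise. (iii) Theorem 3 establishes the advantage of a single trajectory when $m$ is large and $m/T$ is small. We have not shown that it persists for every $\bar n/T<1$.
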